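\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Large deviations of the Schr{\"o}dinger-F{\"o}llmer sampler\\ and the topology of its target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study where, and how often, the $n$-step Euler-Maruyama approximation of a Schr{\"o}dinger-F{\"o}llmer diffusion misses the support of its target. For every compactly supported target in every dimension, the output satisfies a large deviation principle with speed $n$ and a rate function depending only on the support. This function vanishes on a set that fills every hole of the support. On that set the speed drops to $\sqrt n$, under a mild lower bound on the mass of small balls, and the exponent is comparable to a critical value of the distance to the support. On the line, and for two convex modes in any dimension, we find the exact rate at this second speed: it is a universal constant times the width of the gap.
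\end{abstract}

\section{Introduction}

Let $\mu$ be a Borel probability measure on $\R^d$ with compact support $K$. Its \emph{Schr{\"o}dinger-F{\"o}llmer diffusion} solves
\begin{equation}\label{SFD}
 dX_t=b(t,X_t)\,dt+dB_t,\quad 0\le t<1,\qquad X_0=0,
\end{equation}
where $B$ is a standard Brownian motion with transition density $p_s$, and
\[
 b=\nabla\log h,\qquad h(t,x)=\int\frac{p_{1-t}(x,y)}{p_1(0,y)}\,\mu(dy).
\]
The process extends to $t=1$, and $X_1$ has law $\mu$. The associated sampler returns the last term of
\begin{equation}\label{EM}
 Y_{i+1}=Y_i+\frac1n\,b\Big(\frac in,Y_i\Big)+\frac1{\sqrt n}Z_{i+1},\quad i=0,\dots,n-1,\qquad Y_0=0,
\end{equation}
where the $Z_i$ are independent standard normal vectors. Since $b$ is smooth for $t<1$, this recursion makes sense even if $\mu$ has no density. A general horizon $T$ reduces to ours by scaling, which replaces $n$ by $n/T$ in the speeds below.

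When $\mu$ has finite entropy, \eqref{SFD} solves Schr{\"o}dinger's bridge problem from $\delta_0$ to $\mu$; see F{\"o}llmer \cite{fol} and the survey of L{\'e}onard \cite{leo}. Huang et al.~\cite{hua} propose \eqref{EM} for sampling, and Koike \cite{koi} relates it to denoising diffusion models. Endo and Nakano \cite{EN} prove convergence in total variation without Lipschitz continuity of the drift. They treat compact supports by mixing $\mu$ with a small Gaussian component. Kaneko and Nakano \cite{KN} obtain polynomial rates for that scheme, and Wang and Zhang \cite{WZ} obtain total variation rates under regularity conditions.

A compact support usually expresses a constraint, and then an output far from $K$ is an invalid sample. In generative modelling such outputs are called hallucinations. Aithal et al.~\cite{ait} trace them to interpolation between modes, Ashiq et al.~\cite{ash} analyse them for Gaussian mixtures, and \cite{off} studies the location of off-support mass for samplers with few steps. Salmona et al.~\cite{sal} show that a Lipschitz image of a Gaussian measure must leave mass between modes. The error estimates quoted above bound the probability of an invalid sample only by a power of $1/n$. To our knowledge its true order for \eqref{EM} has not been determined.

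The diffusion suggests an answer. Indeed, $X_{1-1/n}$ is $(1-1/n)X_1$ plus an independent Gaussian vector with covariance about $1/n$ times the identity. So it falls near a point $z$ with probability about $e^{-n\dist(z,K)^2/2}$. We show that this answer is right for the sampler when $K$ is convex, and that even the power of $n$ is wrong as soon as $K$ is disconnected or has a hole.

Theorem \ref{thm:1} is a full large deviation principle with speed $n$, with no assumption beyond compactness. It implies that invalid samples are exponentially rare if and only if the distance to $K$ has no critical point outside $K$. Theorem \ref{thm:2} shows that the remaining deviations have speed $\sqrt n$, and determines their cost up to a factor depending only on $d$. Theorem \ref{thm:3} gives the exact cost on the line and for two convex modes. The exact cost for general supports in dimension $d\ge2$ is left open.

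\section{Main results}

Write $B(x,r)$ for a closed ball, fix $R>0$ with $K\subset B(0,R)$, and put
\[
 d_K(x)=\dist(x,K),\qquad M(x)=\conv\{y\in K:|x-y|=d_K(x)\}.
\]
As usual in the theory of distance functions \cite{CL,lie}, a point $c$ is \emph{critical} if $c\in M(c)$, and $d_K(c)$ is then a \emph{critical value}. Examples are the midpoint of a gap on the line and the centre of a sphere. The symbol $C_d$ denotes positive constants depending only on $d$.

By a \emph{chain ending at $z$} we mean a sequence $(y_k)_{k\ge0}$ with $y_0=z$ and $y_k/k\to0$, together with points $m_k\in M(y_k)$ and a square summable sequence $(w_k)$, such that
\begin{equation}\label{chain}
 y_{k-1}=y_k+\frac{m_k-y_k}{k}+w_k,\qquad k\ge1.
\end{equation}
The index $k$ counts the remaining steps. The \emph{cost} of the chain is $\frac12\sum_k|w_k|^2$. Let $J(z)$ be the infimum of the costs of the chains ending at $z$, and let $W=\{J=0\}$. Both depend on $\mu$ only through $K$.

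\begin{thm}\label{thm:1}
Let $\mu$ be any probability measure on $\R^d$ with compact support $K$.
\begin{enumerate}
\item[\rm(a)] The sequence $Y_n$ satisfies the large deviation principle with speed $n$ and good rate function $J$. That is, $J$ has compact sublevel sets and, for closed $F$ and open $O$,
\[
 \limsup_{n\to\infty}\frac1n\log\P(Y_n\in F)\le-\inf_FJ,\qquad
 \liminf_{n\to\infty}\frac1n\log\P(Y_n\in O)\ge-\inf_OJ.
\]
\item[\rm(b)] We have $K\subset W\subset\conv K$, and $W$ contains every critical point. Moreover, $W=K$ if and only if there is no critical point outside $K$.
\item[\rm(c)] For every open set $O\supset W$, the inclusion $K\to O$ is homotopic to a constant.
\end{enumerate}
\end{thm}

\begin{rem}
Taking $y_1=y_2=\cdots$ to be a point of $K$ nearest to $z$ gives $J\le d_K^2/2$. Equality holds for convex $K$, since then $m_1\in K$. In general $W$ is not the convex hull. If $K$ consists of the vertices of an acute triangle, then $W$ is the solid triangle. For an obtuse triangle it is the union of the two shorter sides.
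\end{rem}

\begin{rem}
Read with increasing $k$, a chain of zero cost is an implicit discretization of the gradient ascent of $d_K^2/2$. Up to a time change, this is the flow studied by Lieutier \cite{lie}. For finite $K$, the set $W$ is a union of Delaunay cells, analogous to the wrap complex that Edelsbrunner \cite{ede} introduced for surface reconstruction.
\end{rem}

We first rewrite the scheme. Let $\nu$ be the probability measure proportional to $e^{|y|^2/2}\mu(dy)$. For $\tau>0$ let $\pi_{\tau,x}$ be the probability measure proportional to $e^{-|x-y|^2/(2\tau)}\nu(dy)$, let $m_\tau(x)$ be its mean, and set
\[
 f_\tau(x)=-\tau\log\int e^{-|x-y|^2/(2\tau)}\nu(dy),\qquad f_0=\tfrac12d_K^2,\qquad d_\tau=\sqrt{2f_\tau}.
\]
Then $b(1-\tau,x)=(m_\tau(x)-x)/\tau$. With $U_k=Y_{n-k}$ and $\xi_k=Z_{n-k+1}/\sqrt n$, the output is $U_0$ and
\begin{equation}\label{U}
 U_{k-1}=\Phi_k(U_k)+\xi_k,\qquad \Phi_k(x)=x+\frac{m_{k/n}(x)-x}{k},\qquad U_n=0.
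\end{equation}
Any recursion of the form \eqref{chain} gives, for $1\le k\le l$,
\[
 y_k=\frac kl\,y_l+k\sum_{j=k+1}^l\frac{m_j}{j(j-1)}+k\sum_{j=k+1}^l\frac{w_j}{j-1}.
\]
Since $k^2\sum_{i\ge k}i^{-2}\le k+1$, every chain satisfies
\begin{equation}\label{growth}
 \dist(y_k,\conv K)^2\le(k+1)\sum_{j>k}|w_j|^2,\qquad k\ge0.
\end{equation}
In the same way,
\begin{equation}\label{G}
 |U_k|\le R+|G_k|,
\end{equation}
where $G_k$ has independent centred Gaussian coordinates of variance at most $(k+1)/n$.

\begin{lem}\label{lem:f}
\begin{enumerate}
\item[\rm(a)] The function $d_\tau$ is $1$-Lipschitz, is nondecreasing in $\tau$, and tends to $d_K$ locally uniformly as $\tau\to0$. For all $\varepsilon>0$,
\begin{gather}
 d_K(x)^2\le\int|x-y|^2\pi_{\tau,x}(dy)\le d_\tau(x)^2\le(|x|+R)^2,\label{moment}\\
 0\le f_\tau(x)-f_0(x)\le\varepsilon d_K(x)+\frac{\varepsilon^2}2-\tau\inf_{y\in K}\log\nu(B(y,\varepsilon)).\label{laplace}
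\end{gather}
\item[\rm(b)] The function $|x|^2/2-f_\tau(x)$ is convex. For $\tau>0$ its gradient is $m_\tau(x)$ and its Hessian is $\tau^{-1}\mathrm{Cov}(\pi_{\tau,x})$. For $\tau=0$ its subdifferential is $M(x)$.
\item[\rm(c)] The graph of $M$ is closed. If $\tau_i\to0$, $x_i\to x$ and $m_{\tau_i}(x_i)\to m$, then $m\in M(x)$.
\item[\rm(d)] If $m=m_\tau(x)$, or if $\tau=0$ and $m\in M(x)$, then for $k\ge1$
\begin{equation}\label{descent}
 d_\tau\Big(x+\frac{m-x}k\Big)^2\le d_\tau(x)^2-\frac{|m-x|^2}{k}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The Gibbs variational formula says that $d_\tau(x)^2$ is the minimum over $\pi$ of $\int|x-y|^2\pi(dy)+2\tau D_{KL}(\pi\|\nu)$, attained at $\pi_{\tau,x}$. This gives the Lipschitz property, the monotonicity and \eqref{moment}. For \eqref{laplace}, restrict the integral defining $f_\tau$ to a ball around a point of $K$ nearest to $x$. The infimum there is finite by compactness, so the convergence follows.

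For (b), differentiate when $\tau>0$, and note that $|x|^2/2-f_0(x)=\max_{y\in K}(x\cdot y-|y|^2/2)$. The subgradient inequality now reads
\[
 f_\tau(x+w)\le f_\tau(x)+w\cdot(x-m)+|w|^2/2 .
\]
Passing to the limit gives (c), and the choice $w=(m-x)/k$ gives (d).
\end{proof}

Three tools will be used repeatedly. The first produces chains as limits of trajectories.

\begin{lem}\label{lem:comp}
For each $i$, let $(y^i_k)_{0\le k\le l_i}$ satisfy \eqref{chain}, either with $m^i_k\in M(y^i_k)$ or with $m_k^i=m_{\tau_{i,k}}(y_k^i)$, where $\max_k\tau_{i,k}\to0$. Suppose that $l_i\to\infty$, that $\limsup_i\frac12\sum_k|w_k^i|^2\le a$, and that $|y_k^i|\le C\sqrt{k+1}$ for a constant $C$. Then a subsequence converges termwise to a chain of cost at most $a$.
\end{lem}

\begin{proof}
Extract a diagonal subsequence, and apply Lemma \ref{lem:f}(c) and Fatou's lemma.
\end{proof}

The second turns a chain into an approximate trajectory of \eqref{U}.

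\begin{lem}\label{lem:shadow}
Let $(y_k)$ be a chain, let $l\le n$, and suppose that $|y_k|\le R_1$ for $k\le l$. Put
\[
 \omega(\tau)=\sup_{|x|\le R_1+2R+1}(f_\tau(x)-f_0(x)),\qquad \sigma_k^2=2\sum_{j=1}^k\frac{\omega(j/n)}j .
\]
If $\sigma_l\le1$, there are points $x_0=y_0,x_1,\dots,x_l$ with
\[
 |x_k-y_k|\le\sigma_k,\qquad |x_{k-1}-\Phi_k(x_k)|\le|w_k|+\sigma_k/k,\qquad 1\le k\le l.
\]
\end{lem}

\begin{proof}
Set $\Delta_0=0$ and define $x_k=y_k+\Delta_k$ successively by
\[
 k(\Delta_k-\Delta_{k-1})+m_{k/n}(x_k)-m_k=0.
\]
This equation has a solution because $x\mapsto kx+m_{k/n}(x)$ is the gradient of a strongly convex function. Substitution gives $x_{k-1}-\Phi_k(x_k)=w_k+\Delta_k/k$.

If $|\Delta_{k-1}|\le1$, then $|\Delta_k|\le2R+1$. Adding the subgradient inequalities at $x_k$ and at $y_k$, we get
\[
 (m_{k/n}(x_k)-m_k)\cdot\Delta_k\ge(f_{k/n}-f_0)(y_k)-(f_{k/n}-f_0)(x_k)\ge-\omega(k/n).
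\]
Hence $|\Delta_k|^2-|\Delta_{k-1}|^2\le2\Delta_k\cdot(\Delta_k-\Delta_{k-1})\le2\omega(k/n)/k$, and the claim follows by induction.
\end{proof}

The third bounds the probability of following such a trajectory.

\begin{lem}\label{lem:tube}
Let $l\le n$, and let $x_0,\dots,x_l$ satisfy $d_{k/n}(x_k)+n^{-1/2}\le r$ for $1\le k\le l$. Put $\mathcal E=\sum_{k=1}^l|x_{k-1}-\Phi_k(x_k)|^2$. Then
\begin{multline*}
 -\log\P\big(|U_0-x_0|\le n^{-1/2}\,\big|\,U_l=x_l\big)\\
 \le\frac12\big(\sqrt{n\mathcal E}+2\sqrt l\,\big)^2+C_d\,l+d\sqrt n\int_0^{l/\sqrt n}\log\Big(1+\frac{r^2}{s^2}\Big)ds,
\end{multline*}
and the last integral is at most $\pi r$.
\end{lem}

\begin{proof}
Let $L_0=1$, $L_k=1+r^2n/k^2$ and $T_k=B(x_k,n^{-1/2}/L_k)$. By Lemma \ref{lem:f}(b) and \eqref{moment}, $\Phi_k$ is $L_k$-Lipschitz on $T_k$. Thus, from any point of $T_k$, the next step lands in $T_{k-1}$ with probability at least
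\[
 e^{-C_d}L_{k-1}^{-d}\exp\Big(-\frac12\big(\sqrt n\,|x_{k-1}-\Phi_k(x_k)|+2\big)^2\Big).
\]
Multiply these bounds, use Minkowski's inequality, and compare $\sum\log L_k$ with the integral. The integral over $(0,\infty)$ equals $\pi r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Step (i). By \eqref{growth} and Lemma \ref{lem:comp}, the infimum defining $J$ is attained and the sublevel sets of $J$ are compact. For fixed $l$ and $a>0$, the event
\[
 E_{l,a}=\Big\{\sum_{k=1}^l|\xi_k|^2\le2a,\quad|G_k|^2\le2a(k+1)\ \text{ for }0\le k\le l\Big\}
\]
fails with probability at most $e^{-an+o(n)}$. Let $F$ be closed and $a<\inf_FJ$. There is an $l$ such that $U_0\notin F$ on $E_{l,a}$ for all large $n$. Otherwise we could choose, for each $l$, a trajectory violating this with $n\ge l^2$. Then \eqref{G} and Lemma \ref{lem:comp} would give a chain of cost at most $a$ ending in $F$. This proves the upper bound.

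Step (ii). Take a chain ending at $z\in O$, and fix $l$. Lemma \ref{lem:shadow} gives $x_0=z,\dots,x_l$ with $\sigma_l\to0$ as $n\to\infty$. Let $j=\lceil\sqrt n\rceil$ and put $x_k=x_l$ for $l<k\le j$. By \eqref{G}, $|U_{2j}|\le R+1$ with probability tending to one. Given such a value $x_{2j}$ of $U_{2j}$, interpolate linearly between $x_j$ and $x_{2j}$. The resulting path is bounded uniformly in $n$, and
\[
 \mathcal E\le\sum_{k=1}^l|w_k|^2+\frac{(|y_l|+R)^2}{l}+o(1).
\]
By Lemma \ref{lem:tube}, $\liminf n^{-1}\log\P(U_0\in O)$ is at least minus one half of the limit of the right side. Since $|y_l|^2/l\to0$ by \eqref{growth}, letting $l\to\infty$ proves (a).

Step (iii). Every critical point, and in particular every point of $K$, defines a constant chain of zero cost. Conversely, a chain of zero cost lies in $\conv K$ by \eqref{growth}. By \eqref{descent}, $d_K(y_k)$ is then nondecreasing and $\sum_k|m_k-y_k|^2/k<\infty$. So $y_k$ and $m_k$ have a common limit along a subsequence, and this limit is critical. Thus
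\begin{equation}\label{critval}
 \sup_kd_K(y_k)\ \text{ is a critical value for every chain of zero cost.}
\end{equation}
Assertion (b) follows.

Step (iv). Let $\Psi_{l,\tau}$ be the result of applying the maps $x\mapsto x+(m_\tau(x)-x)/k$ in the order $k=l,\dots,1$. Each of them sends $\conv K$ continuously into itself. By Lemma \ref{lem:comp}, there is an $l$ such that $\Psi_{l,\tau}(\conv K)\subset O$ for all small $\tau$. By \eqref{moment} and \eqref{descent}, $|\Psi_{l,\tau}(x)-x|\le l\,d_\tau(x)$, which tends to zero uniformly on $K$. For small $\tau$, the linear homotopy from the inclusion to $\Psi_{l,\tau}|_K$ therefore stays in $O$. The latter map factors through a convex set, which proves (c).
\end{proof}

Theorem \ref{thm:1} does not say how small the probabilities are on $W\setminus K$. To describe them, define
\[
 I(z)=\inf\Big\{\sup_{k\ge0}d_K(y_k):\ (y_k)\text{ is a chain of zero cost ending at }z\Big\},
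\]
so that $I=\infty$ outside $W$. We have $I\ge d_K$, with equality at critical points. For lower bounds we use the following condition.
\begin{enumerate}
\item[(A)] $\displaystyle\lim_{\varepsilon\to0}\ \varepsilon\inf_{y\in K}\log\mu(B(y,\varepsilon))=0$.
\end{enumerate}

\begin{thm}\label{thm:2}
For every compactly supported $\mu$ and every closed set $F\subset\R^d$,
\[
 \limsup_{n\to\infty}\frac1{\sqrt n}\log\P(Y_n\in F)\le-\frac16\inf_FI.
\]
Under {\rm(A)}, for every open set $O\subset\R^d$,
\[
 \liminf_{n\to\infty}\frac1{\sqrt n}\log\P(Y_n\in O)\ge-C_d\inf_OI.
\]
\end{thm}

The critical values form a compact set. For $\delta>0$ let $r(\delta)$ be the least one in $[\delta,\infty)$, with $r(\delta)=\infty$ if there is none. By \eqref{critval}, the infimum of $I$ over $\{d_K\ge\delta\}$ is $r(\delta)$. The two theorems therefore yield the following dichotomy.

\begin{cor}\label{cor}
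If $r(\delta)=\infty$, then $\P(d_K(Y_n)\ge\delta)\le e^{-cn}$ for some $c>0$ and all large $n$. If $\delta<r(\delta)<\infty$, then this probability is $e^{-o(n)}$, and
\[
 e^{-(C_d\,r(\delta)+o(1))\sqrt n}\le\P(d_K(Y_n)\ge\delta)\le e^{-(r(\delta)/6-o(1))\sqrt n},
\]
where the left inequality assumes {\rm(A)}.
\end{cor}

\begin{rem}
By Theorem \ref{thm:1}(c), $W\ne K$ whenever $K$ cannot be contracted within some neighbourhood of itself. This covers every disconnected support and every smooth closed submanifold of positive dimension. The limit of $r(\delta)$ as $\delta\to0$ is the weak feature size of Chazal and Lieutier \cite{CL}. For a finite set it is half the least distance between two points.
\end{rem}

\begin{rem}
Condition (A) holds if $\mu(B(y,\varepsilon))$ is bounded below by a power of $\varepsilon$, uniformly on $K$. This includes finitely supported measures, positive continuous densities on compact submanifolds, the triangular kernel estimators of \cite{EN}, and the densities of polynomial vanishing order of \cite{KN}. For a fixed mixing weight, the regularized scheme of \cite{EN} converges to a law of full support, so its probability of an invalid sample does not tend to zero.
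\end{rem}

The upper bound rests on the following dimension-free inequality.

\begin{lem}\label{lem:gauss}
Let $\pi$ be a compactly supported probability measure on $\R^d$ with mean $g$. Put $\alpha=\int|a|^2\pi(da)$, $q=\int|a-g|^4\pi(da)$ and
\[
 \Lambda=\log\int e^{a\cdot(g+Z)}\pi(da),
\]
where $Z$ is standard normal. Then $\E e^{-\Lambda}\le\exp(-\alpha^2/(2\alpha+6q))$, with $0/0=0$.
\end{lem}

\begin{proof}
Let $a$ have law $\pi$ and be independent of $Z$, and put $S=(a-g)\cdot Z$. Then $\E[S\,|\,Z]=0$. A Gaussian shift and Jensen's inequality give
\[
 e^{|g|^2/2}\,\E e^{-\Lambda}=\E\frac1{\E[e^S-S\,|\,Z]}\le\E\frac1{e^S-S}=\E\frac{\cosh S}{1+2S\sinh S-S^2},
\]
where the last equality uses the symmetry of $S$. Next,
\[
 (2+2x^2)\cosh x\le(2+x^2)(1+2x\sinh x-x^2).
\]
Indeed, both power series begin with $2+3x^2$, and the coefficients of $x^4$ are $13/12$ and $5/3$. For $j\ge3$, those of $x^{2j}$ are $\frac2{(2j)!}+\frac2{(2j-2)!}$ and $\frac4{(2j-1)!}+\frac2{(2j-3)!}$.

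Put $v=\E S^2=\alpha-|g|^2$ and note that $\E S^4=3q$. Two applications of the Cauchy-Schwarz inequality yield
\[
 -\log\E e^{-\Lambda}\ge\frac{|g|^2}2+\E\frac{S^2}{2+2S^2}\ge\frac{|g|^2}2+\frac{v^2}{2v+6q}\ge\frac{\alpha^2}{2\alpha+6q}.\qedhere
\]
\end{proof}

For the lower bound we need the scheme to reach every part of $K$. The proof is the martingale entropy computation of \cite{KN}, stopped one step early.

\begin{lem}\label{lem:entry}
For $\eta>0$ there are $c,\tau_0>0$ such that $\P(|U_k-y|\le\eta)\ge c$ whenever $y\in K$ and $1\le k\le\tau_0n$.
\end{lem}

\begin{proof}
Realize \eqref{SFD} as $X_t=tX_1+B^0_t$, where $B^0$ is a Brownian bridge independent of $X_1$. Then $b_t=b(t,X_t)$ is the projection of the martingale $X_1-B^0_t/(1-t)$ on the filtration of $X$. So it is a martingale, and $\E|b_t|^2\le R^2+d/(1-t)$. By Girsanov's theorem, the relative entropy of $(X_{i/n})_{i<n}$ with respect to $(Y_i)_{i<n}$ is at most
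\[
 \frac12\sum_{i=0}^{n-2}\int_{i/n}^{(i+1)/n}\E|b_t-b_{i/n}|^2dt\le\frac1{2n}\E|b_{1-1/n}|^2\le\frac{R^2+d}2 .
\]
The entropy inequality gives
\[
 -\P(|X_{1-k/n}-y|\le\eta)\,\log\P(|U_k-y|\le\eta)\le\tfrac12(R^2+d)+\log2.
\]
For small $k/n$, the first probability is at least $\frac12\inf_{y\in K}\mu(B(y,\eta/2))>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Step (i). We construct an approximate supermartingale for $k$ of order $\sqrt n$. For $s>0$ and $f\ge0$ let
\[
 V(s,f)=\frac{\beta f}{\sqrt{s^2+16f}},\qquad\beta=\frac{\sqrt{32}}6<1.
\]
This function is increasing and concave in $f$, and $V(0+,r^2/2)=r/6$. With $A^2=2f/s^2$, differentiation gives
\begin{equation}\label{HJ}
 \theta:=s\,\partial_fV=\frac{\beta s(s^2+8f)}{(s^2+16f)^{3/2}}\in(0,1),\qquad-\partial_sV=\frac{\theta A^2}{2+8A^2}.
\end{equation}
Put $S_k=\sqrt n\,V(k/\sqrt n,f_{k/n}(U_k))$. Fix $0<s_0<s_1$ and $R_1$, and let $k_0=\lceil s_0\sqrt n\rceil$, $k_1=\lceil s_1\sqrt n\rceil$. We claim that
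\begin{equation}\label{super}
 \E[e^{S_{k-1}-S_k}\,|\,U_k=x]\le1+o(1),
\end{equation}
uniformly in $k_0<k\le k_1$ and $|x|\le R_1$.

Set $s=k/\sqrt n$, $\tau=k/n$ and $f=f_\tau(x)$. Let $\pi$ be the law of $a=(y-x)/s$ under $\pi_{\tau,x}(dy)$, and use the notation of Lemma \ref{lem:gauss} with $Z=\sqrt n\,\xi_k$. Then $U_{k-1}=x+(g+Z)/\sqrt n$, and
\[
 f_{(k-1)/n}(U_{k-1})\le f_\tau(U_{k-1})=f+\frac{|g+Z|^2}{2n}-\tau\Lambda.
\]
By the monotonicity and concavity of $V$,
\[
 S_{k-1}-S_k\le-\partial_sV(s,f)+o(1)+(\theta+o(1))\Big(\frac{|g+Z|^2}{2k}-\Lambda\Big),
\]
with deterministic error terms. As $a$ is uniformly bounded, $|\Lambda|\le C(1+|Z|)$. So, by Jensen's inequality, the left side of \eqref{super} is at most
\[
 e^{-\partial_sV}\,\E e^{-\theta\Lambda}+o(1)\le e^{-\partial_sV}(\E e^{-\Lambda})^\theta+o(1).
\]
Since $|x-y|\ge d_K(x)$ on $K$, Lemma \ref{lem:f}(a) shows that $\int\big||a|^2-A^2\big|\,d\pi=o(1)$. In particular $\alpha=A^2+o(1)$. Squaring the identity $|a-g|^2=|a|^2-|g|^2-2g\cdot(a-g)$ and integrating gives, with $v=\alpha-|g|^2$,
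\[
 q\le v^2+4|g|^2v+o(1)\le\tfrac43A^4+o(1).
\]
Lemma \ref{lem:gauss} now yields $\E e^{-\Lambda}\le\exp(-A^2/(2+8A^2)+o(1))$. Together with \eqref{HJ}, this proves \eqref{super}.

Step (ii). We show that, for fixed $l$ and $r>0$,
\begin{equation}\label{far}
 \limsup_{n\to\infty}\frac1{\sqrt n}\log\P\Big(\max_{0\le k\le l}d_K(U_k)\ge r\Big)\le-\frac r6.
\end{equation}
By \eqref{G} and \eqref{moment}, $S_{k_1}\le\beta n(|G_{k_1}|+2R)^2/(2k_1)$. Since $\beta<1$, it follows that $\E e^{S_{k_1}}\le e^{C\sqrt n/s_1+O(1)}$, with $C$ independent of $s_1$ and $R_1$. By \eqref{G}, we can choose $R_1$ so that $\max_{k\le k_1}|U_k|>R_1$ has probability at most $e^{-r\sqrt n}$ for large $n$. Iterating \eqref{super} and applying Markov's inequality, we obtain, for $0<\eta<r$,
\[
 \P\big(d_{k_0/n}(U_{k_0})\ge r-\eta\big)\le e^{-r\sqrt n}+\exp\Big(\sqrt n\Big[\frac C{s_1}-V\Big(s_0,\frac{(r-\eta)^2}2\Big)+o(1)\Big]\Big).
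\]
For the remaining steps, Lemma \ref{lem:f} gives
\begin{equation}\label{mono}
 d_{(k-1)/n}(U_{k-1})\le d_{k/n}(\Phi_k(U_k))+|\xi_k|\le d_{k/n}(U_k)+|\xi_k|.
\end{equation}
The Cauchy-Schwarz inequality and $\E e^{|Z|^2/4}=2^{d/2}$ give
\begin{equation}\label{noise}
 \P\Big(\sum_{k\le k_0}|\xi_k|>\eta\Big)\le2^{dk_0/2}e^{-\eta^2n/(4k_0)}.
\end{equation}
For small $s_0$ and large $n$, this is less than $e^{-r\sqrt n}$. Letting $s_0\to0$, $s_1\to\infty$ and then $\eta\to0$ proves \eqref{far}.

Step (iii). Let $F$ be closed and $0<r<\inf_FI$. There is an $l$ such that, for large $n$, we have $\max_{k\le l}d_K(U_k)\ge r$ on $E_{l,1/l}\cap\{U_0\in F\}$. Otherwise Lemma \ref{lem:comp} would give a chain of zero cost ending in $F$ with $\sup_kd_K(y_k)\le r$. The complement of $E_{l,1/l}$ has exponentially small probability, so \eqref{far} gives the upper bound.

Step (iv). Assume (A), which then also holds for $\nu$. Let $z\in O$ and $r>I(z)$. Take a chain of zero cost ending at $z$ with $d_K(y_k)\le r$; it lies in $\conv K$. Choosing $\varepsilon=\eta\sqrt\tau$ in \eqref{laplace}, with $\eta$ arbitrarily small, shows that $\omega(\tau)=o(\sqrt\tau)$. Thus $\sigma_k^2=o(1)\sqrt{k/n}$ uniformly in $k\le j$, whenever $j=O(\sqrt n)$. Lemma \ref{lem:shadow} gives a path with $x_0=z$ and
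\begin{equation}\label{shadowA}
 \max_{k\le j}|x_k-y_k|=o(1),\qquad\sum_{k=1}^j|x_{k-1}-\Phi_k(x_k)|^2=o(n^{-1/2}).
\end{equation}

Take $j=\lceil r\sqrt n\rceil$, and let $y$ be a point of $K$ nearest to $y_j$. By Lemma \ref{lem:entry}, $U_{2j}\in B(y,r)$ with probability bounded away from zero. Interpolate linearly between $x_j$ and such a value $x_{2j}$. The interpolating points are within $r+o(1)$ of $y$, so each of these $j$ steps has error at most $4r/j$ for large $n$. Hence $n\mathcal E\le(16r+o(1))\sqrt n$. Lemma \ref{lem:tube}, with $l=2j$ and with $2r$ in place of $r$, gives $\P(U_0\in O)\ge e^{-(C_dr+o(1))\sqrt n}$.
\end{proof}

We turn to the exact constant. When $k$ is of order $\sqrt n$, three lengths are all of order $n^{-1/2}$: the noise of one step, the drift of one step, and the width of the layer in which two modes compete. Within that layer the scheme remains a discrete Markov chain in the limit. For $A>0$ let
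\begin{equation}\label{chi}
 \chi_{j+1}=\chi_j+A^2\tanh\chi_j+A\,Z'_{j+1},
\end{equation}
with independent standard normal variables $Z'_j$, and define
\[
 \lambda(A)=-\lim_{N\to\infty}\frac1N\log\P(|\chi_N|\le1\,|\,\chi_0=0),\qquad\kappa=\int_0^\infty\frac{\lambda(A)}{A^2}\,dA.
\]
Lemma \ref{lem:lambda} below shows that the limit exists and that $\kappa$ is finite.

\begin{thm}\label{thm:3}
Suppose that one of the following holds.
\begin{enumerate}
\item[\rm(a)] $d=1$, and $\mu$ is any compactly supported probability measure.
\item[\rm(b)] $d\ge1$, $K$ is the union of two disjoint nonempty compact convex sets, and {\rm(A)} holds.
\end{enumerate}
Then $Y_n$ satisfies the large deviation principle with speed $\sqrt n$ and good rate function $\kappa I$. In case {\rm(a)}, $I$ equals half the length of the gap on each bounded component of $\R\setminus K$. In case {\rm(b)}, it equals half the distance between the two sets on each open shortest segment joining them. In both cases $I=0$ on $K$, and $I=\infty$ at all remaining points.
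\end{thm}

\begin{rem}
Comparison with Theorem \ref{thm:2} gives $\kappa\ge1/6$. The constant depends neither on the dimension, nor on the weights of the modes, nor on the behaviour of $\mu$ at their edges. For example, suppose that a triangular kernel estimator as in \cite{EN} has a gap of length $\ell$ in its support. Then every nondegenerate closed interval inside the gap receives mass $e^{-(\kappa\ell/2+o(1))\sqrt n}$, whether it lies at the centre or next to an edge.
\end{rem}

\begin{lem}\label{lem:lambda}
Put
\[
 p_N(A)=\inf_{|x|\le1}\P(|\chi_N|\le1\,|\,\chi_0=x),\qquad q_N(A)=\sup_{x\in\R}\E\Big[\frac{\cosh\chi_0}{\cosh\chi_N}\,\Big|\,\chi_0=x\Big].
\]
These are continuous functions of $A$ with values in $(0,1]$. The limit $\lambda(A)$ exists, and both $N^{-1}\log p_N$ and $N^{-1}\log q_N$ converge to $-\lambda$. Moreover, $q_N\ge e^{-N\lambda}$, the function $\lambda$ is nondecreasing, and
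\[
 0\le\lambda(A)\le\min\{A^2/2,\ C+\log(1+A^2)\}
\]
for an absolute constant $C$.
\end{lem}

\begin{proof}
Drive the chains with parameters $A$ and $A'$ by the same noise from the same point. At time $N$ they differ by $O(|A-A'|)(1+\sum_{j\le N}|Z_j'|)$, uniformly in that point. Since $\log\cosh$ is Lipschitz and $\chi_N$ has a bounded density, $p_N$ and $q_N$ are continuous.

The sequence $p_N$ is supermultiplicative. For the moment define $\lambda$ as the limit of $-N^{-1}\log p_N$, so that $p_N\le e^{-N\lambda}$. With respect to the walk without drift, the law of \eqref{chi} has density $\exp\sum_j(g_jZ'_{j+1}-g_j^2/2)$, where $|g_j|\le A$. For that walk, started in $[-1,1]$, the event $|\chi_N|\le1$ has probability at least $c/\sqrt N$. The event $\sum_jg_jZ'_{j+1}<-N^{2/3}$ has probability at most $e^{-N^{1/3}/(2A^2)}$. Hence $\lambda\le A^2/2$.

Let $P$ be the kernel of \eqref{chi}, and fix $L\ge1$. A Gaussian density with mean $m$ and variance $A^2$ is at most $e^{1/(2A^2)}$ times its average over the means in $[m-1,m+1]$. It follows that $P(x,\cdot)\le C\,P^2(x',\cdot)$ for $|x|\le L$ and $|x'|\le1$, with $C$ depending on $A$ and $L$. Also, $P(x,[-1,1])$ is bounded below for $|x|\le L$. Therefore
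\begin{equation}\label{local}
 \sup_{|x|\le L}P^j(x,[-L,L])\le C'p_{j+2}\le C'e^{-j\lambda},\qquad j\ge0.
\end{equation}

Let $Q(x,dy)=P(x,dy)\cosh x/\cosh y$. The convexity of $\log\cosh$ gives
\[
 Q(x,\R)\le e^{-A^2\tanh^2(x)/2}\le1.
\]
Given $\eta>0$, choose $L$ so that $Q(x,\R)\le e^{\eta-\lambda}$ for $|x|>L$. Decomposing paths by their first and last visits to $[-L,L]$ and using \eqref{local}, we get $q_N\le C''N^2e^{(\eta-\lambda)N}$. On the other hand,
\[
 p_N\le P^N(0,[-1,1])\le q_N\cosh1 .
\]
So the three rates agree, and $q_N\ge e^{-N\lambda}$ by submultiplicativity.

The probability $P^N(0,[-A,A])$ has the same rate, since it lies between $c\,p_{N-1}$ and $q_N\cosh A$. The chain $|\chi_j|/A$ moves from $u$ to a point distributed as $|u+A\tanh(Au)+Z'|$. This law is stochastically increasing in $u$ and in $A$, so $\lambda$ is nondecreasing. Finally, from any point of the interval $\{|x|\le A/(1+A^2)\}$, the chain \eqref{chi} stays in it for one more step with probability at least $e^{-C}/(1+A^2)$, where $C$ is absolute.
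\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Step (i). In case (a), fix a gap $(c-r,c+r)$ and let $K^-$ and $K^+$ be the parts of $K$ on its two sides. A chain of zero cost ending in this gap has $y_1=c$, and can be continued by $y_k=c$. Thus $I=r$ on the gap.

In case (b), let $K^\pm$ be the two convex sets and $2r$ their distance. A critical point outside $K$ is the midpoint of its two projections, which by convexity form a closest pair. So $r$ is the only positive critical value. If a chain of zero cost ends at $z\notin K$, then $y_1$ has a nearest point in each set, and $d_K(y_1)\le r$ by \eqref{critval}. Thus $y_1$ is the midpoint $c$ of a shortest segment containing $z$. Conversely, $y_k=c$ for $k\ge1$ defines such a chain. This proves the description of $I$.

The lower bound at points of $K$ follows from Lemma \ref{lem:entry} with $k=1$, because $|U_0-U_1|\le d_{1/n}(U_1)+|\xi_1|$. Closed sets disjoint from $W$ are negligible by Theorem \ref{thm:1}. In case (a), a closed set disjoint from $K$ meets only finitely many gaps. It therefore remains to prove two estimates with rate $\kappa r$. The first is the upper bound for a closed set $F$ with $d_K\ge\delta>0$ on $F$, contained in the fixed gap in case (a). The second is the lower bound at a point $z$ of the gap or of an open shortest segment.

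Step (ii). We identify the limiting chain. Put
\[
 D=\frac{d_{K^-}^2-d_{K^+}^2}4,\qquad\zeta(\tau,x)=\frac12\log\frac{\pi_{\tau,x}(K^+)}{\pi_{\tau,x}(K^-)},\qquad\zeta_k=\zeta(k/n,U_k),
\]
and let $\Gamma=\{|D|\le r^2/2\}\cap B(0,R_1)$, where $R_1>R+1$ is fixed. In case (a), $\Gamma=[c-r/2,c+r/2]$. In both cases the nearest points $y^\pm(x)\in K^\pm$ are unique and continuous on a compact neighbourhood of $\Gamma$. Write $v=(y^+-y^-)/2$ and $\bar y=(y^++y^-)/2$. Then $r\le|v|\le R$ and $D=v\cdot(x-\bar y)$.

Apply Lemma \ref{lem:f}(a) to the normalized restrictions of $\nu$. As $\tau\to0$, the measure $\pi_{\tau,x}$ conditioned on $K^\pm$ tends to the Dirac mass at $y^\pm(x)$, uniformly on this neighbourhood. Differentiating under the integral sign, we find there
\begin{equation}\label{zeta}
\begin{gathered}
 \tau\zeta=D+o(1),\qquad\tau\nabla\zeta=v+o(1),\qquad\frac{\partial\zeta}{\partial(1/\tau)}=D+o(1),\\
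 m_\tau=\bar y+v\tanh\zeta+o(1).
\end{gathered}
\end{equation}
Let $s=k/\sqrt n$ stay in a compact subset of $(0,\infty)$. Suppose that $U_k=x$ is within $o(1)$ of $\Gamma$ and that $|\xi_k|\le n^{-1/8}$. Then the step has length $o(1)$. With $Z=\sqrt n\,\xi_k$ and $A=|v(x)|/s$, we obtain
\begin{equation}\label{step}
\begin{aligned}
 \zeta_{k-1}-\zeta_k&=\frac D{s^2}+\frac vs\cdot\Big(\frac{\bar y-x+v\tanh\zeta_k}s+Z\Big)+o(1)(1+|Z|)\\
 &=A^2\tanh\zeta_k+A\,\frac v{|v|}\cdot Z+o(1)(1+|Z|).
\end{aligned}
\end{equation}
Consider a block of $N$ such steps starting in $\Gamma$, with $N$ fixed. The drift in \eqref{chi} is Lipschitz. Hence $\zeta$ follows \eqref{chi}, with $A$ and $v$ frozen at the start of the block, up to an error $o(1)(1+\sum|Z|)$, the sum being over the block. All error terms are uniform.

Step (iii). We reduce the upper bound to a visit to $\{|D|\le\eta\}$. Let $k_0,k_1$ correspond to $s_0<s_1$ as before, and let
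\[
 H=\{|U_k|\le R_1\text{ and }|\xi_k|\le n^{-1/8}\text{ for }1\le k\le k_1\},\qquad H'=\Big\{\sum_{k\le k_0}|\xi_k|\le\frac\delta4\Big\}.
\]
By \eqref{G} and \eqref{noise}, if $R_1$ is large and $s_0$ is small, each event fails with probability at most $e^{-\kappa r\sqrt n}$ for large $n$.

Work on $H\cap H'\cap\{U_0\in F\}$, with $n$ large. By \eqref{mono}, $d_K(U_k)\ge\delta/2$ for all $k\le k_0$. In case (a), all these points lie in the fixed gap. Indeed, $m_\tau$ is nondecreasing, so $U_k\ge c+r$ implies $U_{k-1}\ge c+r-o(1)$. As $d_K(U_{k-1})\ge\delta/2$, this forces $U_{k-1}\ge c+r$, and eventually $U_0\notin F$. The left side is symmetric.

Fix $0<\eta<r^2/2$. If $1\le k\le k_0$ and $|D(U_k)|\ge\eta$, then $U_k$ has a unique nearest point in $K$. Lemma \ref{lem:f}(c) and compactness give $|m_{k/n}(U_k)-U_k|\ge\delta/3$. By \eqref{descent} and \eqref{mono},
\[
 d_{(k-1)/n}(U_{k-1})\le d_{k/n}(U_k)-\frac{\delta^2}{18(R_1+R)k}+|\xi_k|.
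\]
If $\varepsilon>0$ is small, independently of $\eta$ and $n$, this cannot hold for all $k\in(\varepsilon k_0,k_0]$. Hence $|D(U_j)|\le\eta$ for some $j$ in that range.

Step (iv). Fix such an index $j$ and a block length $N$, and put
\[
 \lambda_N(s)=-\frac1N\log\max_{r/s\le A\le R/s}q_N(A).
\]
This function is continuous, and $0\le\lambda_N(s)\le r^2/(2s^2)$ by Lemma \ref{lem:lambda}. For a block starting in $\Gamma$ at index $k$, Step (ii) bounds the conditional expectation of $\cosh\zeta_k/\cosh\zeta_{k-N}$, restricted to noises of size at most $n^{-1/8}$, by $e^{-N\lambda_N(k/\sqrt n)}+o(1)$. An incomplete block contributes a bounded factor.

For $j\le i\le k_1$, let $H_i$ be the event that $U_k\in\Gamma$ for $j\le k\le i$ and $|\xi_k|\le n^{-1/8}$ for $j<k\le i$. By the Markov property,
\[
 \E\Big[\frac{1_{H_i}}{\cosh\zeta_j}\,\Big|\,U_i\Big]\le\frac1{\cosh\zeta_i}\exp\Big(-\sqrt n\int_{j/\sqrt n}^{i/\sqrt n}\lambda_N(s)\,ds+o(\sqrt n)\Big).
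\]
On $H\cap\{U_j\in\Gamma\}$, take the largest $i\le k_1$ for which $H_i$ occurs. Either $i=k_1$, or $U_{i+1}\notin\Gamma$ and so $|D(U_i)|\ge r^2/2-o(1)$. In the second case, \eqref{zeta} gives $|\zeta_i|\ge nr^2/(2i)-o(\sqrt n)$. In both cases,
\[
 \frac1{\cosh\zeta_i}\le\exp\Big(-\sqrt n\int_{i/\sqrt n}^{s_1}\lambda_N(s)\,ds+o(\sqrt n)\Big).
\]
If $|D(U_j)|\le\eta$, then $\cosh\zeta_j\le e^{(\eta+o(1))n/j}$. Summing over $i$, we find
\[
 \P(H,\ |D(U_j)|\le\eta)\le\exp\Big(\sqrt n\Big[\frac\eta{\varepsilon s_0}-\int_{s_0}^{s_1}\lambda_N(s)\,ds+o(1)\Big]\Big).
\]
Now sum over $j$, and let $n\to\infty$ and then $\eta\to0$. Along powers of two, the continuous functions $N^{-1}\log q_N$ decrease to $-\lambda$. Their maxima on a compact interval thus converge to the maximum of $-\lambda$. Since $\lambda$ is nondecreasing, $\lambda_N(s)$ increases to $\lambda(r/s)$ along this sequence. Finally let $s_0\to0$ and $s_1\to\infty$. As $\int_0^\infty\lambda(r/s)\,ds=\kappa r$, the upper bound follows.

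Step (v). We prove the lower bound at $z$. Let $c$ be the midpoint of the gap or segment containing $z$, let $e=v(c)/r$, and let $x^\perp$ be the component of $x-c$ orthogonal to $e$. Fix $N$, and change $k_1$ by less than $N$ so that $N$ divides $k_1-k_0$. For $k_0\le k\le k_1$ set
\[
 \Sigma_k=\{x\in\Gamma:\ |\zeta(k/n,x)|\le1,\ |x^\perp|\le n^{-1/2}\}.
\]
The set $K^\pm$ contains $c\pm re$ and lies in $\{y:\pm(y-c)\cdot e\ge r\}$. So $c$ is the only zero of $D$ on the line $c+\R e$. By \eqref{zeta}, the sets $\Sigma_k$ shrink uniformly to $c$, and $\Sigma_{k_1}$ contains a ball with radius of order $n^{-1/2}$ around a point $y$ of the segment.

Let $\mathbb Q$ be the law of \eqref{U} down to index $k_1$, with $m_{k/n}$ replaced by the constant $y$. Under $\mathbb Q$, the vector $U_{k_1}$ is Gaussian with mean $y+O(n^{-1/2})$ and variance of order $n^{-1/2}$ in each coordinate. So $\mathbb Q(U_{k_1}\in\Sigma_{k_1})\ge n^{-d}$ for large $n$. The two drifts differ by at most $2R/k$ at step $k$, whence $\E(d\mathbb Q/d\P)^2\le e^{4R^2n/k_1}$. The Cauchy-Schwarz inequality gives
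\[
 \P(U_{k_1}\in\Sigma_{k_1})\ge n^{-2d}e^{-4R^2n/k_1}.
\]

During a block starting in $\Sigma_k$, all noises are at most $n^{-1/8}$ with probability $1-o(1)$. Then \eqref{step} holds with $v=re+o(1)$. Moreover, $\sqrt n\,U^\perp$ follows, up to $o(1)$, a Gaussian random walk driven by the noise orthogonal to $e$. The two limiting processes are independent and have bounded densities at the end of the block. Hence $\Sigma_{k-N}$ is reached with probability at least $C_d^{-1}N^{-d/2}p_N(r\sqrt n/k)-o(1)$. Multiplying over the blocks, we obtain
\begin{equation}\label{middle}
 \liminf_{n\to\infty}\frac{\log\P(U_{k_0}\in\Sigma_{k_0})}{\sqrt n}\ge-\frac{4R^2}{s_1}+\frac1N\int_{s_0}^{s_1}\log\frac{p_N(r/s)}{C_dN^{d/2}}\,ds.
\end{equation}
Since $p_1^N\le p_N\le1$, dominated convergence shows that the last term tends to $-\int_{s_0}^{s_1}\lambda(r/s)\,ds\ge-\kappa r$ as $N\to\infty$.

Step (vi). It remains to pass from $\Sigma_{k_0}$ to $z$. Let $0<\eta<\min(r,s_0)/2$ and $j=k_0-\lceil\eta\sqrt n\rceil$. For large $n$ there is a path with $x_0=z$, with $x_1,\dots,x_j\in B(c,\eta)$, and with total squared error $o(n^{-1/2})$. In case (b), this is \eqref{shadowA} for the chain $y_k=c$, $k\ge1$. In case (a), $m_\tau(c\pm\eta)\to c\pm r$. So the image of $[c-\eta,c+\eta]$ under $\Phi_k$ contains that interval for every $k\le j$, and contains $z$ for $k=1$. We can thus solve $x_{k-1}=\Phi_k(x_k)$ exactly.

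Join $x_j$ linearly to a given $x_{k_0}\in\Sigma_{k_0}$. Each added step has error $O(n^{-1/2})$, with a constant depending only on $r$ and $s_0$. Hence $n\mathcal E\le C(r,s_0)\,\eta\sqrt n$. Apply Lemma \ref{lem:tube} with $l=k_0$ and with $2r$ in place of $r$, and let $\eta\to0$. For every neighbourhood $O$ of $z$ we get
\[
 \liminf_{n\to\infty}\ \inf_{x\in\Sigma_{k_0}}\frac{\log\P(U_0\in O\,|\,U_{k_0}=x)}{\sqrt n}\ge-C_ds_0-d\int_0^{s_0}\log\Big(1+\frac{4r^2}{s^2}\Big)ds.
\]
Combine this with \eqref{middle}, let $N\to\infty$, and then let $s_0\to0$ and $s_1\to\infty$. This gives $\liminf n^{-1/2}\log\P(Y_n\in O)\ge-\kappa r$.
\end{proof}

\end{document}
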